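# The Price of Surrogate Predictions in Online Disturbance-Action Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online control when future costs are predicted only through surrogate losses, that is, through their steady-state means under fixed disturbance-action policies. The plant is known, linear and stabilized, with $B\neq0$. The noise is bounded, i.i.d. and zero-mean with positive definite covariance, and the costs are strongly convex. Surrogates cannot detect the increments of a storage function, and we show that such increments can impose a total-variation penalty on every controller. For every such plant we construct a family of quadratic costs on which any controller with $W$ surrogate predictions has worst-case dynamic policy regret at least $c\,(P+T^{1/3}(P/W)^{2/3})-C$ against comparators of path length $P\le T$. A block algorithm matches this bound up to logarithms. For $1\le P\le T$, regret $O(P)$ is therefore attainable exactly when $W=\Omega(\sqrt{T/P})$, although $O(\log T)$ predictions of the stage costs themselves give constant regret on the same family. The lower bound extends to the truncated surrogates of Jiang, Li and Xie, with an exact oracle if $A-BK=0$ and with oracle accuracy $O(T^{-2})$ otherwise. In these models, no algorithm can make their conditional $\widetilde O(1+P)$ guarantee unconditional while keeping a logarithmic horizon.

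**Index Terms.** Disturbance-action controller, dynamic policy regret, predictive control, lower bounds, storage functions.

## I. Introduction

Controllers for sensing and navigation often receive short-term forecasts of their objective. The length of a forecast determines how costly it is to produce, so one wants the shortest horizon that supports a given regret guarantee. This paper shows that the answer also depends on the form of the forecast: two natural forms lead to exponentially different horizons.

The disturbance-action controller (DAC) parameterization [2] turns online control into online convex optimization with memory [3]. The usual next step is to freeze the policy parameter across the memory, which gives a *surrogate loss* of a single parameter. Surrogate losses yield polylogarithmic static regret for strongly convex costs under stochastic noise [4], and path-length bounds on dynamic policy regret for convex costs [5].

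When the stage costs themselves are predicted, regret decays exponentially in the horizon $W$ in several strongly convex settings [6]–[8]. Jiang, Li and Xie [1] combine predictions with the DAC reduction. Their predictive online control (POC) algorithm reads the next $W$ surrogate losses through a gradient oracle and penalizes the total variation of the policy. For $W$ of order $\log T$ they obtain regret $\widetilde O(1+P+\mathcal E_{T,W})$, where $P$ is the comparator's path length and $\mathcal E_{T,W}$ is a finite-window error. Under an additional hypothesis of exponential decay of sensitivity, this becomes $\widetilde O(1+P)$. It is natural to ask whether a better algorithm could reach this bound from the same predictions without the hypothesis, or improve its dependence on $P$.

The closest results concern problems with an explicit switching cost. For strongly convex losses without lookahead, the optimal dynamic regret is $\widetilde\Theta(T^{1/3}P^{2/3})$ [9], [10], and Li and Zhang [11] recently extended this rate to norm switching costs. With lookahead, competitive ratios $1+O(1/W)$ are known under growth conditions [12]. Xu [13] proves that, for convex Lipschitz costs and without predictions, online control and an induced switching-cost problem have the same minimax regret up to a system-dependent factor. These results do not settle the question above. The penalty in [1] is not part of the control cost, and the exponential rates of [7], [8] suggest that a controller with predictions might avoid it.

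We show that it cannot be avoided when the predictions are surrogates. The increment of a storage function [14], also known as a potential-based shaping term [15], has mean zero in every steady state. Multiplied by a time-varying sign, it remains absent from the surrogates but charges the controller whenever the state covariance moves. Our contributions, under Assumptions 3.1–3.3 below, are the following.

- **A lower bound for every plant.** On a plant-dependent family of quadratic costs, every controller with $W$ surrogate predictions has worst-case regret at least $c\,(P+T^{1/3}(P/W)^{2/3})-C$. The controller may be nonlinear and randomized, and it sees all past stage costs (Theorem 3.1).
- **A nearly matching algorithm.** A DAC algorithm attains this rate up to a factor $\log^{2/3}T$ and an additive $O(1+W^{-1}\log T)$. It needs neither $P$ nor a sensitivity hypothesis (Theorem 3.2).
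- **The necessary horizon.** For $1\le P\le T$, regret $O(P)$ requires a surrogate horizon of order $\sqrt{T/P}$, and this order suffices (Corollary 3.1). On the hard family, a standard argument gives regret $O(1)$ from $O(\log T)$ stage-cost predictions (Proposition 3.2).

Section II states the model and the algorithm. Section III proves the bounds. Section IV illustrates the mechanism on the LiDAR plant of [1], and Section V concludes.

### A. Mathematical notations

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. DAC parameters are treated as Euclidean vectors with the Frobenius norm $\|\cdot\|_F$. For a finite sequence $b$, $\mathrm{TV}(b)$ is the sum of the Euclidean distances between consecutive terms. The positive constants $c,C$ may change from line to line. They depend only on the plant and the cost-class constants, and never on $T,H,W,P$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log T$.

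## II. Problem Description and Algorithm Design

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=w_0,$$
with $w_t=0$ for $t<0$. The stage costs $c_1,\dots,c_T$, $T\ge2$, are fixed before play. Let $K$ be a stabilizing gain and put $F=A-BK$. As in [1], a DAC sequence applies
$$u_t=-Kx_t+\sum_{i=1}^H M_t^{[i-1]}w_{t-i},$$
where $H=\lceil2\gamma^{-1}\log T\rceil$ and each $M_t$ lies in
$$\mathcal M=\{M:\|M^{[i-1]}\|\le\kappa^3\kappa_B(1-\gamma)^i,\ 1\le i\le H\}.$$
Write $J=\mathbb E\sum_{t=1}^Tc_t(x_t,u_t)$ for the cost of a controller, and $J(U)$ for the cost of the DAC sequence $U\in\mathcal M^T$. The dynamic policy regret is $DR_T(U)=J-J(U)$.

### A. Surrogate predictions

Extend $(w_t)_{t\ge0}$ to a two-sided i.i.d. sequence $(\omega_t)_{t\in\mathbb Z}$. The steady state of a fixed parameter $M$ is
$$\bar v_t(M)=\sum_{i=1}^HM^{[i-1]}\omega_{t-i},\qquad \bar x_t(M)=\sum_{j\ge0}F^j\big(\omega_{t-1-j}+B\bar v_{t-1-j}(M)\big),\tag{1}$$
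with input $\bar u_t=-K\bar x_t+\bar v_t$.

**Definition 2.1 (Surrogate loss).** The surrogate of $c_t$ is $\bar f_t(M)=\mathbb E\,c_t(\bar x_t(M),\bar u_t(M))$.

**Definition 2.2 ($W$-surrogate controller).** Such a controller knows $T$, the plant and the noise law. It chooses $u_t$ as a measurable function of $x_{1:t}$, private randomness, the past cost functions $c_{1:t-1}$, and the surrogates $\bar f_s$ with $s\le t+W-1$.

**Remark 2.1.** For $t>2H$, the truncated surrogate $\tilde f_t$ of [1] is obtained by stopping the second sum in (1) at $j=H$. This changes the state by $F^{H+1}\bar x_{t-H-1}(M)$, which is $O(T^{-2})$. If $F=0$, then $\tilde f_t=\bar f_t$ for all $t>2H$.

### B. Block-mean algorithm

Let $\lambda,\mu$ be the constants of Lemma 3.4, and put $n=\lfloor T/W\rfloor$ and $\zeta=\lambda/(\mu W)$. For the blocks $I_j=\{(j-1)W+1,\dots,jW\}$, $j\le n$, define
$$h_j(b)=\frac1{\lambda\zeta}\min\Big\{\sum_{t\in I_j}\bar f_t(M_t)+2\lambda\,\mathrm{TV}(M_{I_j}):\ M_t\in\mathcal M,\ \frac1W\sum_{t\in I_j}M_t=\zeta b\Big\},\tag{2}$$
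with $h_j(b)=+\infty$ if $\zeta b\notin\mathcal M$. The function $h_j$ is known at the start of block $j$. The algorithm learns the block means online and uses (2) to fill in each block.

It combines $n+1$ experts. Let $a_j=\arg\min h_j$, and call a round $j\ge i$ *near* for expert $i$ if $\|a_j-a_i\|\le25$. In a near round $j>i$, the prediction $\pi_j^i$ is the average of the labels $y$, defined below, from the expert's earlier near rounds. In every other round, $\pi_j^i=a_j$. Set $\pi_0^i=a_0=a_1$.

**Algorithm 1.** Let $\eta>0$ be a small absolute constant and let $p_1$ be uniform on the experts. For $j=1,\dots,n$:

1. Compute $r_j=\sum_ip_j^i\pi_j^i$ and $b_j=\arg\min_b\{h_j(b)+2\|b-r_j\|\}$.
2. On $I_j$, play the minimizer of (2) for $b=b_j$.
3. From the optimality condition for $b_j$, take $g_j\in\partial h_j(b_j)$ with $\|g_j\|\le2$ and $\langle g_j,r_j-b_j\rangle=2\|r_j-b_j\|$.
4. Put $y_j=b_j-g_j$, $\;q_j(b)=\frac12\|b-y_j\|^2$, and $\ell_j^i=q_j(\pi_j^i)+\|\pi_j^i-\pi_{j-1}^i\|$.
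5. Set $\hat p_j^i\propto p_j^ie^{-\eta\ell_j^i}$ and $p_{j+1}^i=\frac n{n+1}\hat p_j^i+\frac1{(n+1)^2}$.

On a final incomplete block, play the minimizer of $\sum\bar f_t(M_t)+2\lambda\mathrm{TV}$ over $M_t\in\mathcal M$.

**Remark 2.2.** Step 5 is fixed share [16]. Its combination with movement penalties and a constant learning rate appears in [11], and our analysis uses the unbiased rounding idea of [10]. The constants in [11] depend on the domain diameter and the gradient bound, both of which grow with $W$ in (2). The centers $a_j$ and Steps 1 and 3 remove this dependence. All convex programs are assumed to be solved exactly.

## III. Policy Regret Analysis

We first state the assumptions, which follow [1]. We then prove the lower bound and analyze Algorithm 1.

**Assumption 3.1.** $B\ne0$ and $\|B\|\le\kappa_B$. The disturbances $w_t$, $t\ge0$, are i.i.d. and zero-mean, with $\|w_t\|\le\bar w$ and covariance $\Sigma\succeq\sigma^2I\succ0$.

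**Assumption 3.2.** Each $c_t$ is $\alpha$-strongly convex and $l$-smooth. For $D\ge1$, its partial gradients have norm at most $GD$ on $\{\|x\|,\|u\|\le D\}$.

**Assumption 3.3.** $\|K\|\le\kappa$ and $\|F^j\|\le\kappa^2(1-\gamma)^j$ for all $j\ge0$, where $\gamma\in(0,1)$.

Strong stability implies Assumption 3.3. By the *plant* we mean $A,B,K$, the noise law, and the constants in Assumptions 3.1 and 3.3.

For a symmetric matrix $N$, define the storage increment
$$\psi_N(x,u)=(Ax+Bu)^\top N(Ax+Bu)+\operatorname{tr}(N\Sigma)-x^\top Nx.$$
Among quadratic forms plus constants, these are exactly the costs that a surrogate cannot detect.

**Lemma 3.1.** *Under Assumptions 3.1 and 3.3, every causal controller with finite second moments satisfies*
$$\mathbb E\,\psi_N(x_t,u_t)=\mathbb E\,x_{t+1}^\top Nx_{t+1}-\mathbb E\,x_t^\top Nx_t.\tag{3}$$
*A quadratic form plus a constant has zero surrogate on $\mathcal M$ if and only if it equals $\psi_N$ for some symmetric $N$.*

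*Proof.* Identity (3) holds because $w_t$ is zero-mean and independent of $(x_t,u_t)$. Applied to the stationary process (1), it shows that $\psi_N$ has zero surrogate.

For the converse, use the coordinates $x$ and $v=u+Kx$. Since $F$ is stable, $N\mapsto F^\top NF-N$ is a bijection of the symmetric matrices. After subtracting some $\psi_N$, the cost therefore has the form $2v^\top Ex+v^\top Rv+r$ with $R$ symmetric. At $M=(M_0,0,\dots,0)$ its surrogate is
$$2\operatorname{tr}(M_0^\top E\Sigma)+\operatorname{tr}(M_0^\top RM_0\Sigma)+r.$$
If this vanishes for all small $M_0$, then $E$, $R$ and $r$ are zero, because $\Sigma\succ0$. ∎

**Construction of the hard family.** If $F\ne0$, put $L_0=0$. If $F=0$, let $L_0$ be a positive multiple of $B^\top$, small enough that $\|BL_0\|\le1-\gamma$ and $\|L_0\|\le\frac12\kappa^3\kappa_B(1-\gamma)$. In both cases $F_0=F+BL_0$ is stable and nonzero. In terms of $z=u+(K-L_0)x$, the dynamics are
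$$x_{t+1}=F_0x_t+Bz_t+w_t.$$
Define
$$S=\sum_{j\ge0}(F_0^j)^\top F_0^j,\qquad \chi=\operatorname{tr}(S\Sigma),\qquad g=\sum_{j\ge0}\|F_0^jB\|.$$

Choose nonzero vectors $b\in\operatorname{range}B$ and $f\in\operatorname{range}F_0$, and let $S_1$ be a positive multiple of $bf^\top+fb^\top$. Since $b^\top S_1f>0$, the matrix $L=B^\top S_1F_0$ is nonzero. Put $N=S_1-F_0^\top S_1F_0$, and scale $S_1$ so that $\|N\|=1$. The family $\mathcal Q$ consists of the costs
$$c(x,u)=\|z\|^2-\epsilon\,\psi_S(x,u)-\theta\,x^\top Nx+\nu\,\psi_N(x,u),\qquad|\theta|,|\nu|\le\bar\nu.\tag{4}$$

The quadratic part of the first two terms is
$$\|z\|^2+\epsilon\|x\|^2-2\epsilon z^\top B^\top SF_0x-\epsilon z^\top B^\top SBz.$$
Fix $0<\epsilon\le1/(4g^2\|S\|)$ so small that this is at least $\frac12\|z\|^2+\frac\epsilon2\|x\|^2$. Then fix $0<\bar\nu\le\min\{1,1/(4g^2)\}$ so small that the quadratic part of (4) is uniformly positive definite. All costs in $\mathcal Q$ now satisfy Assumption 3.2 with constants that depend only on the plant. By Lemma 3.1, their surrogates do not depend on $\nu$.

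Consider a cost sequence with parameters $(\theta_t,\nu_t)$. Let $x_t^0$ and $J^0$ be the state and the cost under $z\equiv0$. For any other controller, put
$$Z=\sum_{t=1}^T\mathbb E\|z_t\|^2,\qquad Y_t=\mathbb E\,x_t^\top Nx_t-\mathbb E\,x_t^{0\top}Nx_t^0.$$

**Lemma 3.2.** *Every causal controller with finite second moments satisfies*
$$\tfrac12Z-C\le J-J^0+\sum_t\theta_tY_t-\sum_t\nu_t(Y_{t+1}-Y_t)\le\tfrac32Z+C.\tag{5}$$
*Moreover, for all real numbers $|\phi_t|\le\bar\nu$,*
$$\sum_t\phi_tY_t\le\tfrac12Z+4g^2\chi\sum_t\phi_t^2.\tag{6}$$

*Proof.* We have $x_t-x_t^0=\sum_{s=1}^{t-1}F_0^{t-1-s}Bz_s$. Let $e_t$ be the root mean square of this vector. The inequalities of Minkowski and Young give $\sum_{t\le T+1}e_t^2\le g^2Z$. Since $\mathbb E\|x_t^0\|^2\le\chi$, we also have $|Y_t|\le2\sqrt\chi\,e_t+e_t^2$. Hence
$$\phi_tY_t\le\frac{e_t^2}{2g^2}+4g^2\chi\phi_t^2,$$
and summing proves (6).

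By (3), the terms $\psi_S$ telescope. Their contribution to $J-J^0$ has absolute value at most $\epsilon\|S\|(\chi+2e_{T+1}^2)\le C+Z/2$. Applying (3) to $\psi_N$ gives (5). ∎

To construct comparators, define
$$k_j=2\operatorname{tr}\big((F_0^j)^\top NF_0^{j-1}BL\Sigma\big)\quad(j\ge1),\qquad k_*=\sum_jj|k_j|<\infty.$$
Since $\sum_{j\ge0}(F_0^j)^\top NF_0^j=S_1$, we have $k:=\sum_jk_j=2\operatorname{tr}(L^\top L\Sigma)>0$.

**Lemma 3.3.** *There are constants $\delta_0,C_1,C_2>0$ with the following property. Let $|\delta_t|\le\delta_0$, with $\delta_t=0$ for $t\le0$, and put $\hat Y_t=\sum_{j\ge1}k_j\delta_{t-j}$. Then some $U\in\mathcal M^T$ satisfies $\mathrm{TV}(U)\le C_2\sum_{t\le T}|\delta_t-\delta_{t-1}|$ and*
$$J(U)-J^0\le C_1\sum_t\delta_t^2-\sum_t\theta_t\hat Y_t+\sum_t\nu_t(\hat Y_{t+1}-\hat Y_t)+C.\tag{7}$$

*Proof.* Consider the controller $z_t=\delta_tLw_{t-1}$. It has $Z=\frac k2\sum\delta_t^2$. By independence of the disturbances, $2\,\mathbb E\,x_t^{0\top}N(x_t-x_t^0)=\hat Y_t$. Therefore $\sum_t|Y_t-\hat Y_t|\le\sum_te_t^2\le g^2Z$, and (5) gives (7) for this controller.

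If $F\ne0$, this controller is the DAC sequence $U_t=(\delta_tL,0,\dots,0)$, which is feasible for small $\delta_0$.

If $F=0$, it is the infinite-memory DAC sequence
$$U_t^{[0]}=L_0+\delta_tL,\qquad U_t^{[i-1]}=L_0F_0^{i-1}+\delta_{t-i+1}L_0F_0^{i-2}BL\quad(i\ge2).$$
For small $\delta_0$, every block obeys the bound that defines $\mathcal M$. The geometric decay of the blocks gives the bound on $\mathrm{TV}(U)$. Discarding the blocks with $i>H$ changes each state and input by $O((1-\gamma)^H)=O(T^{-2})$, so it changes the total cost by $O(1/T)$. ∎

We can now prove the main result. Its proof uses weakly biased signs repeated in blocks, a familiar device in this area (see [11]). The new step is to create the switching penalty from a term that the predictions do not reveal.

**Theorem 3.1 (Lower bound).** *Fix a plant satisfying Assumptions 3.1 and 3.3. Let $T\ge2$, $1\le W\le T$ and $0\le P\le T$. For every $W$-surrogate controller, there are deterministic costs $c_1,\dots,c_T\in\mathcal Q$ and a comparator $U\in\mathcal M^T$ with $\mathrm{TV}(U)\le P$ such that*
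$$DR_T(U)\ge c\Big(P+T^{1/3}\big(P/W\big)^{2/3}\Big)-C.\tag{8}$$
*The bound persists if the controller also receives, for $s\le t+W-1$, suitable approximations of the truncated surrogates $\tilde f_s$ whose values and gradients on $\mathcal M$ have error at most $C\|F^{H+1}\|=O(T^{-2})$. In particular, it holds with the exact $\tilde f_s$ when $F=0$.*

*Proof.* Put $Q=T^{1/3}(P/W)^{2/3}$. Taking $\theta=\nu=\delta=0$ in (5) and (7) gives regret at least $-C$. We may therefore assume that $T$ exceeds any given constant, and in particular that $2H\le T/4$.

We use only cost sequences with $\nu_t=0$ for $t\le T/4$. If the controller has an infinite second moment on one of them, then $J=\infty$ and we are done. Otherwise, Definition 2.2 and Lemma 3.1 give the only property of the controller that we need:
$$Y_{t+1}\text{ is a deterministic function of }\theta_{1:t+W-1}\text{ and }\nu_{1:t-1}.\tag{9}$$
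The disturbances and the private randomness are already averaged out in $Y_{t+1}$. Below, $\mathbf E$ denotes an average over a finite set of instances. A lower bound on the average regret yields a deterministic instance with that regret.

*Step 1: the term $P$.* Let $\theta\equiv0$. Choose a set $I$ of
$$\lfloor\min\{P/(2C_2\delta_0),\,T/2\}\rfloor$$
times in $(T/2,T]$. Let the $\nu_t$ be independent and uniform on $\{\pm\bar\nu\}$ for $t\in I$, and zero otherwise. By (9), $\nu_t$ is independent of $Y_{t+1}-Y_t$. Thus (5) gives $\mathbf E[J-J^0]\ge-C$.

Let $j_0$ be the least index with $k_{j_0}\ne0$; we may assume $j_0\le T/2$. Put $\delta_{t+1-j_0}=-\tau k_{j_0}\nu_t$ for $t\in I$, and set the other $\delta_s$ to zero. The coefficient of $\delta_{t+1-j_0}$ in $\hat Y_{t+1}-\hat Y_t$ is $k_{j_0}$, and all other $\delta_s$ are independent of $\nu_t$. For a small constant $\tau>0$, Lemma 3.3 gives $\mathrm{TV}(U)\le2C_2\delta_0|I|\le P$ and
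$$\mathbf E[J(U)-J^0]\le(C_1\tau^2-\tau)k_{j_0}^2\bar\nu^2|I|+C\le-c|I|+C.$$
The average regret is therefore at least $cP-C$.

*Step 2: instances for the term $Q$.* By Step 1, we may assume that $Q>P$ and that $Q$ exceeds any given constant. Choose constants in the following order:

- $\tau=\min\{1,\delta_0,k/(4C_1)\}$;
- $\beta_0\in(0,\frac12]$ with $20g^2\chi\beta_0^2\le\tau k/4$;
- $m_0\ge1$ with $m_0^{3/2}\ge C_2$ and $k_*/m_0+4k_*/(\beta_0\sqrt{m_0})\le k/4$.

Since $Q>P$, we have $T/(W^2Q)=(T/(W^2P))^{2/3}>1$. Put
$$m=\Big\lceil\frac{m_0T}{W^2Q}\Big\rceil,\qquad\beta=\frac{\beta_0}{\sqrt m},\qquad\bar\theta=\frac{\bar\nu}{2W}.$$
Then $m_0\le m\le2m_0T/(W^2Q)$, and $mW\le T/8$ once $Q\ge16m_0$.

Place $n_e=\lfloor T/(2mW)\rfloor$ consecutive epochs in $(T/2,T]$, each consisting of $m$ blocks of length $W$. Give each epoch an independent uniform sign $\varsigma$. Given $\varsigma$, give its blocks independent signs $\xi$ with mean $\beta\varsigma$. Set $\theta_t=\bar\theta\xi$ on each block, and $\theta_t=0$ elsewhere. The epochs cover at least $T/4$ times, so
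$$\Gamma:=n_emW\bar\theta^2\beta^2\ge\frac{cT}{mW^2}\ge cQ.$$

For each realization of $\theta$, define recursively
$$\nu_t=\bar\nu\operatorname{sgn}(Y_{t+1}-Y_t),\qquad t>T/4.$$
This is well defined by (9). By induction, $\nu_t$ and $Y_{t+1}$ are then functions of $\theta_{1:t+W-1}$ alone.

*Step 3: the controller's cost.* Whenever $\theta_t\ne0$, we have $t-2W>T/4$. Summing over these times gives
$$\sum_t\theta_t(Y_t-Y_{t-2W})\le2W\bar\theta\sum_{T/4<s\le T}|Y_{s+1}-Y_s|=\sum_s\nu_s(Y_{s+1}-Y_s).$$
The hidden term thus cancels the benefit of the predictions, and (5) becomes
$$J-J^0\ge\tfrac12Z-\sum_t\theta_tY_{t-2W}-C.\tag{10}$$

The number $Y_{t-2W}$ depends only on the signs of blocks that precede the block of $t$. Let $\phi_t$ be the conditional mean of $\theta_t$ given those signs. By Bayes' rule,
$$\phi_t=\bar\theta\beta\tanh\big(\Xi\operatorname{artanh}\beta\big),$$
where $\Xi$ is the sum of the earlier block signs in the same epoch. We have $\operatorname{artanh}\beta\le2\beta$ and $\mathbf E\,\Xi^2\le m+m^2\beta^2\le5m/4$. Hence $\mathbf E\phi_t^2\le5\beta_0^2\bar\theta^2\beta^2$.

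Under $\mathbf E$, we may replace $\theta_t$ by $\phi_t$ in (10). Applying (6) with shifted indices yields
$$\mathbf E[J-J^0]\ge-20g^2\chi\beta_0^2\,\Gamma-C\ge-\tfrac14\tau k\,\Gamma-C.\tag{11}$$

*Step 4: the comparator's cost.* Set $\delta_t=\tau\bar\theta\beta\varsigma$ on each epoch, and $\delta_t=0$ elsewhere. Then
$$\sum_t|\delta_t-\delta_{t-1}|\le2n_e\tau\bar\theta\beta\le\frac T{W^2m^{3/2}}\le\frac P{m_0^{3/2}},$$
so $\mathrm{TV}(U)\le P$. We bound the three sums in (7).

First, $\sum\delta_t^2=\tau^2\Gamma$. Second, $\mathbf E\,\theta_t\delta_s$ equals $\tau\bar\theta^2\beta^2$ if $s$ and $t$ lie in the same epoch, and is zero otherwise. Therefore
$$\mathbf E\sum_t\theta_t\hat Y_t=\tau\bar\theta^2\beta^2n_e\sum_jk_j(mW-j)_+\ge\tau\Gamma\Big(k-\frac{k_*}m\Big).$$
Third,
$$\sum_t\nu_t(\hat Y_{t+1}-\hat Y_t)\le\bar\nu k_*\cdot2n_e\tau\bar\theta\beta=\tau\Gamma\,\frac{4k_*}{\beta_0\sqrt m}.$$
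The choices of $\tau$ and $m_0$ now give $\mathbf E[J(U)-J^0]\le-\frac12\tau k\Gamma+C$. With (11), the average regret is at least $\frac14\tau k\Gamma-C\ge cQ-C$. The better of the two constructions proves (8).

*Step 5: truncated surrogates.* Give the controller the truncated surrogate of $c_s-\nu_s\psi_N$. This function does not depend on $\nu_s$, so (9) still holds. For $s\le2H$ it equals $\tilde f_s$, because $\nu_s=0$.

For $s>2H$, it differs from $\tilde f_s$ by $\nu_s$ times the truncated surrogate of $\psi_N$. By Lemma 3.1 and Remark 2.1, this difference is a quadratic polynomial in $M$, bounded everywhere by $C\|F^{H+1}\|(1+\|M\|_F)^2$. Its value and gradient on $\mathcal M$ are therefore $O(\|F^{H+1}\|)$. ∎

We turn to Algorithm 1. The next lemma is the usual surrogate reduction [1], [2], [4], with constants that do not depend on $H$.

**Lemma 3.4.** *Under Assumptions 3.1–3.3, each $\bar f_t$ is $\mu$-strongly convex with $\mu=\alpha\sigma^2/(1+\kappa^2)$. There is a constant $\lambda>0$ such that every $M\in\mathcal M^T$ satisfies*
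$$\Big|J(M)-\sum_t\bar f_t(M_t)\Big|\le\lambda\,(1+\mathrm{TV}(M)).$$

*Proof.* For every parameter direction $\Delta$, independence gives
$$\sigma^2\|\Delta\|_F^2\le\mathbb E\|\bar v_t(\Delta)\|^2\le\bar w^2\|\Delta\|_F^2.$$
The steady state is affine in $M$, and its increments $(\Delta_x,\Delta_u)$ satisfy $\Delta_u+K\Delta_x=\bar v_t(\Delta)$. Thus $\|\bar v_t(\Delta)\|^2\le(1+\kappa^2)(\|\Delta_x\|^2+\|\Delta_u\|^2)$, which proves strong convexity.

All DAC states and inputs are bounded by a constant, so the costs are uniformly Lipschitz on the relevant region. Put $M_s=M_1$ for $s\le0$, and let $\hat x_t$ be the trajectory driven by $\omega$ from time $-\infty$. The disturbances at negative times change the state and input at time $t$ by at most $C(t+1)(1-\gamma)^t$, which is summable. Next,
$$\hat x_t-\bar x_t(M_t)=\sum_{j\ge0}F^jB\,\bar v_{t-1-j}(M_{t-1-j}-M_t),$$
and the inputs differ by $-K$ times this vector. The expected norms of these state differences sum to at most $\bar w\sum_j(j+1)\|F^jB\|\,\mathrm{TV}(M)$. ∎

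**Proposition 3.1 (Regret of the block means).** *Let $h_1,\dots,h_n$ be closed, proper, $1$-strongly convex functions on a Euclidean space. For any sequence $b^*$, put $\Pi=\mathrm{TV}(b^*)$ and $\Lambda=\log(n+1)$. The points $b_j$ of Algorithm 1 satisfy, with an absolute constant $C$,*
$$\sum_j\big[h_j(b_j)-h_j(b_j^*)\big]+\mathrm{TV}(b)\le\|a_1-b_1^*\|+3\Pi+C\min\big\{n,\ \Lambda+n^{1/3}(\Lambda\Pi)^{2/3}\big\}.$$

*Proof.* *Step 1: reduction to square losses.* Strong convexity gives, for all $b$,
$$h_j(b_j)-h_j(b)\le q_j(b_j)-q_j(b).$$
Taking $b=a_j$ shows that $\|a_j-y_j\|\le\|g_j\|\le2$. Convexity of $q_j$ gives $q_j(r_j)\ge q_j(b_j)+2\|r_j-b_j\|$. Also, $\mathrm{TV}(b)\le\mathrm{TV}(r)+2\sum_j\|r_j-b_j\|$. It therefore suffices to bound
$$R=\sum_j\big[q_j(r_j)-q_j(b_j^*)\big]+\mathrm{TV}(r).$$

*Step 2: aggregation.* The labels of expert $i$'s near rounds lie within $27$ of $a_i$, so $\|\pi_j^i-a_j\|\le52$ for all $i,j$. Consequently,
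$$|\ell_j^i-\ell_j^{i'}|\le55\big(\|\pi_j^i-\pi_j^{i'}\|+\|\pi_{j-1}^i-\pi_{j-1}^{i'}\|\big)\le C.$$
Take $\eta$ so small that $\eta|\ell_j^i-\ell_j^{i'}|\le\frac12$. Then $\hat p_j\le2p_j$.

Let $V_j=\mathbb E_{p_j}\|\pi_j-r_j\|^2$, with $V_0=0$, and let $s_j^2$ be the variance of $\ell_j$ under $p_j$. The preceding display and $p_j^i\le2p_{j-1}^i+(n+1)^{-2}$ imply
$$s_j^2\le C\,(V_j+V_{j-1}+1/n).\tag{12}$$
For $j=1$ this is immediate, since all experts coincide.

Put $\hat\ell_j=-\eta^{-1}\log\mathbb E_{p_j}e^{-\eta\ell_j}$. For $|x|\le\frac12$ we have $e^{-x}\le1-x+x^2$ and $|e^{-x}-1|\le2|x|$. Applying these to the centered losses, with the inequalities of Jensen and Cauchy–Schwarz, gives
$$\mathbb E_{p_j}\ell_j\le\hat\ell_j+\eta s_j^2,\qquad\|\mathbb E_{\hat p_j}\pi_j-r_j\|\le2\eta s_j\sqrt{V_j}.$$
The second bound implies
$$\|r_{j+1}-r_j\|\le\mathbb E_{p_{j+1}}\|\pi_{j+1}-\pi_j\|+\eta(s_j^2+V_j)+C/n.$$
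Moreover, $q_j(r_j)=\mathbb E_{p_j}q_j(\pi_j)-V_j/2$. Summing, and using (12) with $\eta$ small enough, we get
$$\sum_jq_j(r_j)+\mathrm{TV}(r)\le\sum_j\big[\hat\ell_j+2\eta s_j^2+(\eta-\tfrac12)V_j\big]+C\le\sum_j\hat\ell_j+C.$$

Now follow the weight along a sequence of experts $i_1,\dots,i_n$ with at most $m$ constant pieces. The exponential update multiplies it by $e^{\eta(\hat\ell_j-\ell_j^{i_j})}$. Mixing retains a factor of at least $n/(n+1)$ when the expert is unchanged, and at least $(n+1)^{-2}$ at a switch. The final weight is at most one. Hence
$$\sum_jq_j(r_j)+\mathrm{TV}(r)\le\sum_j\ell_j^{i_j}+Cm\Lambda.\tag{13}$$

*Step 3: one expert on an interval.* For a point $b^\circ$, put $d_j=\|a_j-b^\circ\|$. Since $\|a_j-y_j\|\le2$,
$$q_j(a_j)-q_j(b^\circ)+2d_j\le4d_j-d_j^2/2\le8.\tag{14}$$
Expert $n+1$ always predicts $a_j$. Using (14) with $b^\circ=b_j^*$, together with (13), gives $R\le\Pi+Cn$. This proves the first bound in the minimum.

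For the second, we claim that for every interval $[j_1,j_2]$ and every fixed $b^\circ$, some expert $i$ satisfies
$$\sum_{j=j_1}^{j_2}\big[\ell_j^i-q_j(b^\circ)\big]\le C\Lambda+d_{j_1-1}-d_{j_2}.\tag{15}$$
Let $i$ be the first round of the interval with $d_i\le8$, or $i=n+1$ if there is none. By (14), each round $j<i$ of the interval contributes at most $d_{j-1}-d_j$. This settles the case $i=n+1$.

Otherwise, the movement in round $i$ costs at most $d_{i-1}+8$. Let $\bar y_i=a_i$, and for $j>i$ let $\bar y_j$ be the expert's running average before round $j$. We have $\pi_j^i=\bar y_j$ in near rounds, and $d_{j_2}\le\|\pi^i_{j_2}-\bar y_{j_2}\|+87$. The triangle inequality gives
$$d_{j_2}+\sum_{j=i+1}^{j_2}\|\pi_j^i-\pi_{j-1}^i\|\le\mathrm{TV}(\bar y_{i:j_2})+2\sum_{\substack{i<j\le j_2\\ j\text{ not near}}}\|a_j-\bar y_j\|+87.$$
In a round that is not near, $d_j>17$ and $\|a_j-\bar y_j\|\le d_j+35$. By (14),
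$$q_j(a_j)-q_j(b^\circ)+2\|a_j-\bar y_j\|\le4d_j-d_j^2/2+70<0.$$
In the $\iota$-th near round, the average moves by at most $54/\iota$, and $q_j(\bar y_j)-q_j(\bar y_{j+1})\le54^2/\iota$. Each updated average minimizes the sum of the near losses so far. By induction, the sum of $q_j(\bar y_{j+1})$ over the near rounds is at most that of $q_j(b^\circ)$. Adding these bounds proves (15).

Sum (15) over the pieces of a sequence $\tilde b$ with $m$ constant pieces, and apply (13). This gives
$$\sum_j\big[q_j(r_j)-q_j(\tilde b_j)\big]+\mathrm{TV}(r)\le Cm\Lambda+\|a_1-\tilde b_1\|+\mathrm{TV}(\tilde b).\tag{16}$$

*Step 4: unbiased rounding, following the idea of [10].* If $\Pi=0$, apply (16) to $b^*$. Otherwise fix $\Delta>0$ and split the rounds greedily into maximal intervals on which $b^*$ has variation at most $\Delta$. There are at most $1+\Pi/\Delta$ intervals.

On each interval, start $\tilde b$ at the first value of $b^*$. Select at most one later index $j$ of the interval, choosing $j$ with probability $\|b_j^*-b_{j-1}^*\|/\Delta$. At the selected index, move $\tilde b$ a distance $\Delta$ in the direction $b_j^*-b_{j-1}^*$. Then
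$$\mathbb E\tilde b_j=b_j^*,\qquad\mathbb E\|\tilde b_j-b_j^*\|^2\le\Delta^2,\qquad\mathbb E\,\mathrm{TV}(\tilde b)\le3\Pi,$$
and $\tilde b$ has at most $2(1+\Pi/\Delta)$ pieces. The labels $y_j$ do not depend on this rounding. Averaging (16) therefore gives
$$R\le C\Lambda(1+\Pi/\Delta)+n\Delta^2/2+\|a_1-b_1^*\|+3\Pi.$$
Take $\Delta=(\Lambda\Pi/n)^{1/3}$. ∎

**Theorem 3.2 (Upper bound).** *Under Assumptions 3.1–3.3, let $1\le W\le T$. For every $U\in\mathcal M^T$, with $P=\mathrm{TV}(U)$, Algorithm 1 satisfies*
$$DR_T(U)\le C\left(1+P+\min\Big\{\frac T{W^2},\ \frac{\log T}W+T^{1/3}\Big(\frac{P\log T}W\Big)^{2/3}\Big\}\right).$$

*Proof.* Two block paths with means $\zeta b$ and $\zeta b'$ satisfy $\sum_t\|M_t-M_t'\|_F^2\ge W\zeta^2\|b-b'\|^2$. Hence $h_j$ is strongly convex with modulus $\mu W\zeta/\lambda=1$. It is closed and proper by compactness of $\mathcal M$.

For every point of a block path, the distances to the two endpoints sum to at most the variation of the path. By convexity, the same holds for the mean of the path. Let $M$ be the played sequence, and let $\zeta b_j^*$ be the mean of $U$ on $I_j$. It follows that
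$$\mathrm{TV}(M_{1:nW})\le2\sum_j\mathrm{TV}(M_{I_j})+\zeta\,\mathrm{TV}(b),\qquad\zeta\,\mathrm{TV}(b^*)\le P.$$

The path $U_{I_j}$ is feasible in (2) for $b_j^*$. On an incomplete block, the algorithm's regularized cost is at most that of $U$. Entering that block adds at most the Frobenius diameter of $\mathcal M$ to the variation, and this diameter is bounded independently of $H$. Lemma 3.4 now gives
$$DR_T(U)\le\lambda\zeta\Big(\sum_j\big[h_j(b_j)-h_j(b_j^*)\big]+\mathrm{TV}(b)\Big)+3\lambda P+C.$$
Apply Proposition 3.1 with $n\le T/W$, $\Pi\le P/\zeta$, $\zeta\|a_1-b_1^*\|\le C$ and $\zeta=\lambda/(\mu W)$. ∎

**Corollary 3.1 (Necessary and sufficient horizon).** *Fix a plant satisfying Assumptions 3.1 and 3.3, and a cost class that satisfies Assumption 3.2 and contains $\mathcal Q$. Let $\mathcal R$ be the minimax regret of $W$-surrogate controllers against comparators of path length at most $P$, where $1\le P,W\le T$ may depend on $T$. Then*
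$$\mathcal R=O(P)\iff W=\Omega\big(\sqrt{T/P}\big).$$
*A guarantee $\widetilde O(1+\mathrm{TV}(U))$ for all comparators requires $W=\widetilde\Omega(\sqrt T)$, and $W=\lceil\sqrt T\rceil$ gives $O(1+\mathrm{TV}(U))$.*

*Proof.* If $W=\Omega(\sqrt{T/P})$, then $T/W^2=O(P)$ and Theorem 3.2 applies. Conversely, $\mathcal R=O(P)$ and (8) imply $T^{1/3}(P/W)^{2/3}=O(P)$, that is, $T/W^2=O(P)$. The last sentence follows from (8) with $P=1$ and from Theorem 3.2. ∎

The family $\mathcal Q$ is easy when the stage costs themselves are predicted. This is a known type of result [8], [17], and we include a short proof for our setting.

**Proposition 3.2 (Stage-cost predictions).** *Under Assumptions 3.1 and 3.3, there are constants $W_0$ and $\rho<1$ with the following property. For costs in $\mathcal Q$ and $W\ge W_0$, a controller that sees $c_t,\dots,c_{t+W-1}$ achieves $DR_T(U)\le CT\rho^W$ for every $U\in\mathcal M^T$.*

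*Proof.* Drop the additive constants in (4), which cancel in the regret. Let $\Phi_t^m(x)$ be the least noise-free cost of stages $t,\dots,\min\{t+m-1,T\}$ from state $x$. Put $\Phi_t=\Phi_t^\infty$ and $\Phi_{T+1}=0$. These are quadratic forms. Strong convexity and the policy $u=-Kx$ give constants $0<a<b$ with $c_t(x,u)\ge a\|x\|^2$ and $\Phi_t^m\le\Phi_t\le b\|x\|^2$.

Along a minimizing trajectory for $\Phi_t^m$, the remaining cost contracts by $\rho=1-a/b$ at each step. If the window ends before $T$, its last state $x'$ therefore satisfies $a\|x'\|^2\le\rho^{m-1}\Phi_t^m(x)$. Continuing optimally from $x'$ shows that $\Phi_t\le(1+\varepsilon)\Phi_t^m$, where $\varepsilon=(b/a)\rho^{m-1}$. If the window reaches $T$, then $\Phi_t=\Phi_t^m$.

Take $m=W-1$, and let $u_t$ minimize $c_t(x_t,u)+\Phi_{t+1}^m(Ax_t+Bu)$. Then
$$c_t(x_t,u_t)+\Phi_{t+1}(Ax_t+Bu_t)\le(1+\varepsilon)\Phi_t(x_t)\le\Phi_t(x_t)+\frac{\varepsilon b}a\,c_t(x_t,u_t).$$
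Taking expectations and summing gives $(1-\varepsilon b/a)J\le J^*$, where $J^*=\sum_t\mathbb E\,\Phi_t(w_0)\le CT$. The same summation with Bellman's inequality gives $J(U)\ge J^*$. Choose $W_0$ so that $\varepsilon b/a\le\frac12$. ∎

**Remark 3.1.** When $F=0$, Theorem 3.1 applies to POC with its exact oracle. It also applies to every variant with different regularizers, step sizes or inner solvers. This does not contradict the conditional statement in [1]. It shows that some additional hypothesis is necessary for any algorithm using those predictions with a logarithmic horizon. Step 1 of the proof also shows that the linear term in $P$ is unavoidable, even if $W=T$ and the surrogates $\bar f_t$ are all identical.

**Remark 3.2.** When $F\ne0$, we make no claim about controllers that recover $\nu_t$ from the $O(T^{-2})$ truncation residue of an exact oracle for $\tilde f_t$. The upper bound does transfer to that oracle. For $t>2H$, the proof of Lemma 3.4 shows that $\tilde f_t$ is $\mu$-strongly convex, and $|\tilde f_t-\bar f_t|=O(T^{-2})$ on $\mathcal M$. Starting Algorithm 1 at time $2H+1$ therefore adds only $O(\log T)$ to Theorem 3.2.

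## IV. A Motorized LiDAR Example

This section gives an analytic illustration of the hidden penalty. With unit sampling time, the rotor model of [1] is $x_{t+1}=x_t+u_t+w_t$. Let the noise variance be $\sigma^2$ and take $K=1$, so that $F=0$. Consider the two strongly convex costs
$$c^\pm(x,u)=x^2+(x+u)^2\pm\tfrac12\big[(x+u)^2+\sigma^2-x^2\big].$$
Both have the surrogate $\sigma^2(1+2\|M\|_F^2)$. Under a DAC sequence and for $t>H$, however, the bracket has expectation
$$\sigma^2\big(\|M_t\|_F^2-\|M_{t-1}\|_F^2\big).$$
The worst choice of signs at these times thus adds exactly
$$\frac{\sigma^2}2\sum_{t>H}\Big|\,\|M_t\|_F^2-\|M_{t-1}\|_F^2\Big|$$
to the true cost, while every surrogate stays the same.

For this plant, as for every plant covered by Theorem 3.1, the minimax regret on $\mathcal Q$ is as follows. The entries assume $1\le P\le T$ and omit additive constants.

| Predicted object | Horizon | Regret |
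|---|---|---|
| Surrogate losses | $W=\operatorname{polylog}T$ | $\widetilde\Theta(T^{1/3}P^{2/3})$ |
| Surrogate losses | $\sqrt{T/P}\le W\le T$ | $\Theta(P)$ |
| Stage costs | $W\ge C\log T$ | $O(1)$ |

## V. Conclusion

This paper has determined, up to logarithms, the minimax dynamic policy regret attainable from surrogate predictions, for strongly convex cost classes that contain the family $\mathcal Q$. Passing from a stage cost to its steady-state mean discards storage increments, and these can act as a total-variation penalty on any controller. As a result, regret linear in the path length needs a horizon of order $\sqrt{T/P}$, whereas a logarithmic horizon of stage costs gives constant regret on $\mathcal Q$. It remains open whether the factor $\log^{2/3}T$ in Theorem 3.2 can be removed, and what rate is attainable from an exact truncated oracle when $A-BK\ne0$.
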